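# Quasiequilibrium problems with lower semicontinuous constraints: beyond inside points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove an existence theorem for quasiequilibrium problems on a convex subset $C$ of a locally convex space. The constraint map $K$ is lower semicontinuous, with nonempty convex values lying in a compact metrizable subset of $C$. The bifunction is nonnegative on the diagonal, and its strict zero sublevel set is open with convex sections. We require neither that the fixed point set of $K$ be closed nor that the values belong to Michael's class $\mathcal D$. It is enough that some closed set of fixed points contain, up to a set of small topological dimension, every $x$ lying in the face relative interior of $\operatorname{cl}K(x)$. Such a map $K$ may have no continuous selection. In separable Banach spaces we also determine the largest translation invariant class of convex sets, containing the polytopes, which can replace $\mathcal D$ in Michael's selection theorem and, for relatively compact sets, in the existence theorem of Castellani and Giuli. An application to generalized Nash equilibria is given.

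*Keywords:* Quasiequilibrium problem; Face relative interior; Continuous selection; Property (C); Generalized Nash equilibrium problem

## 1. Introduction

Let $C$ be a convex set, $K:C\rightrightarrows C$ a set-valued map and $f:C\times C\to\mathbb R$ a function. The *quasiequilibrium problem* (QEP) asks for a point $\bar x\in C$ with

$$\bar x\in K(\bar x)\quad\text{and}\quad f(\bar x,y)\ge 0,\qquad \forall y\in K(\bar x).$$

Quasivariational inequalities and generalized Nash games can be written in this form.

The classical existence results, starting with Mosco [17], assume that $K$ is both upper and lower semicontinuous. In finite dimension, Cubiotti [8] replaced upper semicontinuity by the closedness of the set $\operatorname{fix}K$ of fixed points. Cubiotti and Yao [9] treated games in normed spaces under Hausdorff lower semicontinuity and an interiority condition. Our starting point is the following theorem of Castellani and Giuli [4, Theorem 3.3]. Let $C$ be a compact convex subset of a separable Banach space $\mathbb X$ and let $K$ be lower semicontinuous with nonempty convex values. Then the QEP is solvable provided that

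1. $\operatorname{fix}K$ is closed;
2. every $K(x)$ belongs to Michael's class $\mathcal D(\mathbb X)$, that is, it contains the inside points of its closure;
3. $f(x,x)\ge0$ on $C$, the set $\{y\in C: f(x,y)<0\}$ is convex for $x\in\operatorname{fix}K$, and $\{(x,y)\in\operatorname{fix}K\times C:f(x,y)<0\}$ is open in $\operatorname{fix}K\times C$.

Later work weakened condition 3 in finite dimension [7], passed to metrizable vector spaces [5], and treated games with countably many players in spaces which need not be metrizable [6]. These results rest on versions of Michael's selection theorem [15].

The purpose of this paper is to weaken conditions 1 and 2. We call $x$ an *inner point* of $K$ if it belongs to the face relative interior of $\operatorname{cl}K(x)$. Theorem 3.2 replaces both conditions by a single one: some closed subset of $\operatorname{fix}K$ contains all the inner points, except for a set which is small in the sense of dimension theory. This gives three improvements.

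- The set $\operatorname{fix}K$ need not be closed.
- If $\operatorname{fix}K$ is closed, the class $\mathcal D(\mathbb X)$ can be replaced by a class $\mathcal F(\mathbb X)$ which is in general strictly larger. In a separable Banach space, no further enlargement is possible among the translation invariant classes of relatively compact convex sets which contain the polytopes.
- If $\operatorname{fix}K$ is closed, the values may be *arbitrary* nonempty convex sets over any exceptional set whose continua have property (C). For compact metrizable $C$, this includes every finite-dimensional or countable-dimensional set, and some residual sets.

The last point cannot be obtained by improving the selection theorem. Closedness of the values can be omitted in that theorem over a $\sigma$-discrete set (see [19, Section 1]), but an exceptional segment can already destroy all continuous selections (Example 3.2). We use instead a lower bound for the dimension of the set of inner points.

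Section 2 introduces $\mathcal F(\mathbix X)$ and proves its maximality. Section 3 contains the dimension bound, the existence theorem and the application to games.

We close with some notation. Throughout, $\mathbb X$ is a real Hausdorff locally convex space. We write $\operatorname{cl}A$ and $\operatorname{conv}A$ for the closure and the convex hull of $A$. A *polytope* is the convex hull of a nonempty finite set. A map $K$ is *lower semicontinuous* if $\{x:K(x)\cap\Omega\ne\emptyset\}$ is open for every open $\Omega$. This holds for $K$ if and only if it holds for $x\mapsto\operatorname{cl}K(x)$.

The dimension of a convex set is that of its affine hull. For a compact space $Y$, $\dim Y$ is the covering dimension. A *continuum* is a nonempty compact connected set, possibly a singleton. A compact space $Y$ has *property (C)* if, for every sequence $(\mathcal U_k)$ of open covers of $Y$, there are families $\mathcal V_k$ of pairwise disjoint open sets such that each member of $\mathcal V_k$ lies in a member of $\mathcal U_k$ and $\bigcup_k\mathcal V_k$ covers $Y$. A compact metrizable space has this property if it is *countable-dimensional*, that is, a countable union of finite-dimensional subsets [1].

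## 2. The face relative interior and the admissible values

Let $L\subseteq\mathbb X$ be closed and convex. A *face* of $L$ is a convex subset which contains the endpoints of every segment of $L$ whose relative interior it meets. The smallest face containing $x\in L$ is

$$\operatorname{face}(x,L)=\{y\in L: x+\varepsilon(x-y)\in L\text{ for some }\varepsilon>0\}.$$

The set $I(L)$ of *inside points* consists of the points of $L$ lying in no proper closed face. Michael's class is

$$\mathcal D(\mathbb X)=\{A\subseteq \mathbb X: A\text{ is convex and }I(\operatorname{cl}A)\subseteq A\}.$$

It contains all closed convex sets and all finite-dimensional convex sets [15]. We shall use a smaller interior, introduced by Díaz Millán and Roshchina [10]. Its defining condition also appears in [3], where it characterizes barycenters of measures with full support.

**Definition 2.1.** The *face relative interior* of $L$ is

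$$\operatorname{fri}L=\{x\in L:\operatorname{face}(x,L)\text{ is dense in }L\}.$$

We denote by $\mathcal F(\mathbb X)$ the family of convex sets $A\subseteq\mathbb X$ such that $\operatorname{fri}(\operatorname{cl}A)\subseteq A$.

A closed face containing a point of $\operatorname{fri}L$ is equal to $L$. Hence $\operatorname{fri}L\subseteq I(L)$ and $\mathcal D(\mathbb X)\subseteq\mathcal F(\mathbb X)$. In particular, a convex set outside $\mathcal F(\mathbb X)$ is infinite-dimensional.

**Lemma 2.1.** *Let $L$ be a closed convex subset of a Banach space.*

(i) *If $a_n\in L$, $\lambda_n>0$, $\sum_{n\ge1}\lambda_n=1$ and the series $x=\sum_{n\ge1}\lambda_na_n$ converges, then $x\in L$ and $a_n\in\operatorname{face}(x,L)$ for all $n$. In particular, $x\in\operatorname{fri}L$ if $(a_n)$ is dense in $L$.*

(ii) *The set $\operatorname{fri}L$ is convex. If it is nonempty, it is dense in $L$.*

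**Proof.** Both $x$ and $(x-\lambda_na_n)/(1-\lambda_n)$ are limits of convex combinations of points of $L$, which gives (i). If $x\in\operatorname{fri}L$, $y\in L$ and $z=tx+(1-t)y$ with $0<t\le 1$, then $\operatorname{face}(z,L)$ contains $x$, hence also $\operatorname{face}(x,L)$. Thus $z\in\operatorname{fri}L$, and (ii) follows. □

The inclusion $\mathcal D(\mathbb X)\subseteq\mathcal F(\mathbb X)$ can be strict, even for relatively compact sets.

**Example 2.1.** Let $e_0,e_1,\dots$ be the canonical basis of $\ell_2$ and let

$$L=\Big\{y\in\ell_2: y_n\ge0\text{ for }n\ge1,\ \ |y_0|+\sum_{n\ge1}ny_n\le1\Big\}.$$

This compact set is the closed convex hull of $\pm e_0$ and the points $e_n/n$, $n\ge1$. Put $x=\sum_{n\ge1}2^{-n}e_n/n$. A closed face containing $x$ contains every $e_n/n$, then their limit $0$, and then $\pm e_0$. So $x\in I(L)$.

On the other hand, $\sum_{n\ge1} nx_n=1$. Therefore every $y\in\operatorname{face}(x,L)$ satisfies $\sum_{n\ge1} ny_n=1$ and $y_0=0$, so that $x\notin\operatorname{fri}L$. By Lemma 2.1 the set $A=\operatorname{fri}L$ is convex and dense in $L$. Hence $A\in\mathcal F(\ell_2)\setminus\mathcal D(\ell_2)$.

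We need the following result of Michael [15, Lemma 5.2].

**Lemma 2.2.** *Let $\Phi$ be a lower semicontinuous map from a perfectly normal $T_1$ space to a separable Banach space, with nonempty closed convex values. Then $\Phi$ has continuous selections $s_1,s_2,\dots$ such that $\{s_n(x):n\ge1\}$ is dense in $\Phi(x)$ for every $x$.*

The series which Michael used for the class $\mathcal D(\mathbb X)$ in [15, Theorem 3.1‴] works equally well for $\mathcal F(\mathbb X)$.

**Theorem 2.1.** *Let $\mathbb X$ be a separable Banach space. Every lower semicontinuous map $K$ from a perfectly normal $T_1$ space to $\mathbb X$ with nonempty values in $\mathcal F(\mathbb X)$ has a continuous selection.*

**Proof.** Apply Lemma 2.2 to $\operatorname{cl}K$ and put

$$\sigma_n=s_1+\frac{s_n-s_1}{\max\{1,\|s_n-s_1\|\}},\qquad \sigma=\sum_{n\ge1}2^{-n}\sigma_n .$$

The map $\sigma$ is continuous. By Lemma 2.1, $\operatorname{face}(\sigma(x),\operatorname{cl}K(x))$ contains every $\sigma_n(x)$. The point $\sigma_n(x)$ either equals $s_n(x)$ or lies strictly between $s_1(x)$ and $s_n(x)$, so this face contains every $s_n(x)$. Thus $\sigma(x)\in\operatorname{fri}(\operatorname{cl}K(x))\subseteq K(x)$. □

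The main result of this section is the converse: every convex set outside $\mathcal F(\mathbb X)$ produces a counterexample.

**Theorem 2.2.** *Let $\mathbb X$ be a separable Banach space and let $A\subseteq\mathbb X$ be a convex set with $A\notin\mathcal F(\mathbb X)$. Then there are a closed subspace $\mathbb Y$ and a lower semicontinuous map $K:\mathbb Y\rightrightarrows\mathbb Y$, each value of which is a polytope or a translate of $A$, such that:*

(i) *$K$ has no fixed point;*

(ii) *the restriction of $K$ to some nonempty compact convex set has no continuous selection;*

(iii) *if $\operatorname{cl}A$ is compact, all values of $K$ lie in one compact convex subset of $\mathbb Y$.*

**Proof.** After a translation we may assume that $0\in\operatorname{fri}L\setminus A$, where $L=\operatorname{cl}A$. Choose a sequence $(a_k)$ in $\operatorname{face}(0,L)$ which is dense in $L$. Let $V$ be its linear span and $\mathbb Y=\operatorname{cl}V$. The space $V$ is infinite-dimensional, since $A$ is. All sufficiently small positive and negative multiples of each $a_k$ belong to $L$. By convexity, the same holds for every vector of $V$.

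Fix a continuous linear injection $J:\mathbb X\to\ell_2$ and consider the continuous inner product $(x|y)=\langle Jx,Jy\rangle$. The Gram–Schmidt process, applied to $(a_k)$ with the dependent vectors omitted, gives an orthonormal sequence $(e_n)_{n\ge1}$ which spans $V$ and satisfies $a_k\in\operatorname{span}\{e_1,\dots,e_k\}$. The coordinates $x_n=(x|e_n)$ are continuous. They separate the points of $\mathbb Y$, because a vector of $\mathbb Y$ orthogonal to $V$ is orthogonal to itself.

Choose $\rho_n>0$ with $\pm\rho_ne_n\in L$ and $\rho_n\|e_n\|\le1$, and put $r_n=2^{-n}\rho_n$. Then

$$T=\Big\{\sum_{n\ge1}\tau_ne_n:|\tau_n|\le r_n\text{ for all }n\Big\}$$

is a compact convex subset of $L$. For $j\ge0$ define

$$\begin{aligned}
P_j&=\operatorname{conv}\big(\{0\}\cup\{a_k,\rho_ke_k,-\rho_ke_k:1\le k\le j\}\big)\subseteq L,\\
O_j&=\{x\in\mathbb Y:|x_n|<r_n\text{ for }1\le n\le j\},\\
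K_j(x)&=\sum_{n=1}^jx_ne_n+(1-2^{-j})P_j .
\end{aligned}$$

The sets $O_j$ are open in $\mathbb Y$ and decreasing, and $O_0=\mathbb Y$. Let $O_\infty=\bigcap_jO_j$ and

$$K(x)=\begin{cases}K_j(x)&\text{if }x\in O_j\setminus O_{j+1},\\ x+A&\text{if }x\in O_\infty.\end{cases}$$

We claim that

$$\operatorname{cl}K(x)=\operatorname{cl}\bigcup\{K_j(x): 0\le j<\infty,\ x\in O_j\},\qquad\forall x\in\mathbb Y.\tag{1}$$

If $x\in O_{j+1}$, then $-x_{j+1}e_{j+1}\in2^{-j-1}P_{j+1}$. Hence

$$(1-2^{-j})P_j-x_{j+1}e_{j+1}\subseteq(1-2^{-j-1})P_{j+1},$$

which means that $K_j(x)\subseteq K_{j+1}(x)$. This proves (1) for $x\notin O_\infty$. If $x\in O_\infty$, then $x=\sum_nx_ne_n\in T$, since the coordinates separate points. As $-\sum_{n>j}x_ne_n\in2^{-j}L$, we have

$$K_j(x)\subseteq x+2^{-j}L+(1-2^{-j})L=x+L.$$

Moreover, $x+a_k$ is the limit of the points $\sum_{n\le j}x_ne_n+(1-2^{-j})a_k$, which belong to $K_j(x)$ for $j\ge k$. This completes the proof of (1).

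Suppose that an open set $\Omega$ meets $K(x)$. By (1), it meets $K_j(x)$ for some $j$ with $x\in O_j$. For $x'$ near $x$ we still have $x'\in O_j$ and $K_j(x')\cap\Omega\ne\emptyset$, so $K(x')\cap\Omega\neq\emptyset$ by (1). Thus $K$ is lower semicontinuous.

If $x\in O_j\setminus O_{j+1}$, then $x_{j+1}\ne0$, whereas the $(j+1)$-th coordinate vanishes on $K(x)$. If $x\in O_\infty$, then $x\notin x+A$. This proves (i). All values of $K$ lie in $T+L\subseteq2L$, which gives (iii).

For (ii), suppose that $s:T\to\mathbb Y$ is a continuous selection of $K$. The map

$$R:\mathbb Y\to T,\qquad R(y)=\sum_{n\ge1}\max\{-r_n,\min\{y_n,r_n\}\}\,e_n,$$

is continuous, so $R\circ s$ has a fixed point $x\in T$ by Schauder's theorem. If $x\in O_j\setminus O_{j+1}$, then $s(x)_{j+1}=0$ and hence $x_{j+1}=0$, which is impossible. Thus $|x_n|<r_n$ for all $n$. The equation $R(s(x))=x$ now gives $s(x)_n=x_n$ for all $n$. Therefore $x=s(x)\in K(x)$, contrary to (i). □

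Consequently, $\mathcal F(\mathbb X)$ is the largest translation invariant family of convex sets, containing the polytopes, for which Theorem 2.1 holds.

## 3. The existence result

We work under the following assumption, which is the setting of Wu's fixed point theorem [22] without closedness of the values.

**(A)** *The set $C\subseteq\mathbb X$ is nonempty and convex, the map $K:C\rightrightarrows C$ is lower semicontinuous with nonempty convex values, and these values lie in a compact metrizable set $M\subseteq C$.*

For a compact convex subset $C$ of a Banach space one takes $M=C$. The set of *inner points* of $K$ is

$$\operatorname{inn}K=\{x\in C:x\in\operatorname{fri}(\operatorname{cl}K(x))\}\subseteq M.$$

**Definition 3.1.** A continuum $Y\subseteq C$ is *thin* for $K$ if one of the following holds:

(a) $\dim Y$ is finite and $\dim Y<\dim K(x)$ for every $x\in Y$;

(b) $Y$ has property (C) and $\dim K(x)=\infty$ for every $x\in Y$.

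A set $N\subseteq C$ is *negligible* for $K$ if every continuum contained in $N$ is thin.

We shall use Schauder's theorem in the following form [12]: a continuous map from a nonempty convex subset of a normed space into a compact subset of that set has a fixed point. The first lemma reduces our setting to $\ell_2$.

**Lemma 3.1.** *Under (A), the set $\operatorname{conv}M$ is affinely homeomorphic to a convex subset of $\ell_2$ of diameter at most $1$. Moreover, there are continuous maps $s_n:\operatorname{conv}M\to M$ such that $\{s_n(x):n\ge1\}$ is a dense subset of $\operatorname{cl}K(x)$ for every $x\in\operatorname{conv}M$.*

**Proof.** The closed convex hull $\widehat M$ of $M$ in the completion of $\mathbb X$ is compact. It is the image of the compact metrizable space of probability measures on $M$ under the continuous barycenter map [18, Chapter 1], so it is metrizable. The complement of the diagonal in $\widehat M\times\widehat M$ is then Lindelöf, and hence a sequence $(p_n)$ of continuous linear functionals separates the points of $\widehat M$. Rescale them so that $|p_n|\le 2^{-n-1}$ on $\widehat M$. Then $x\mapsto(p_n(x))$ embeds $\widehat M$ affinely and homeomorphically in $\ell_2$, with image of diameter at most $1$. The sets $\operatorname{cl}K(x)\subseteq M$ are compact, so the last assertion follows from Lemma 2.2. □

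The second lemma is a special form of the theorems on selections avoiding a set, due to Michael [16] for finite-dimensional domains, and to Uspenskij [21] and Gutev and Valov [13] for property (C). We include a direct proof. Put $Q=[0,1]^{\mathbb N}$.

**Lemma 3.2.** *Let $Y$ be a nonempty compact metric space and let $z,w_1,w_2,\ldots:Y\to\ell_2$ be continuous, with $\|w_n(x)\|\le2^{-n}$. Put $r(x)=\dim\operatorname{span}\{w_n(x):n\ge1\}$. Assume that either*

(a) *$\dim Y$ is finite and $\dim Y<r(x)$ for all $x\in Y$, or*

(b) *$Y$ has property (C) and $r(x)=\infty$ for all $x\in Y$.*

*Then there is a continuous map $t:Y\to Q$ such that*

$$\sum_{n\ge1}t_n(x)w_n(x)\ne z(x),\qquad\forall x\in Y.\tag{2}$$

**Proof.** Linear independence of finitely many $w_n(x)$ is an open condition on $x$. By compactness, if $r\ge p$ on $Y$ for an integer $p$, there is $N$ such that $w_1(x),\dots,w_N(x)$ have rank at least $p$ for every $x\in Y$.

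*Case* (a). Let $d=\dim Y$ and choose $N$ as above for $p=d+1$. Each point of $Y$ has a closed neighborhood $Y'$ for which there are indices $n_0,\dots,n_d\le N$ and a continuous linear map $\pi:\ell_2\to\mathbb R^{d+1}$ such that $\pi w_{n_0}(x),\dots,\pi w_{n_d}(x)$ form a basis for all $x\in Y'$. Let $\mathcal O(Y')$ be the set of continuous $t:Y\to\mathbb R^N$ such that $\sum_{n\le N}t_nw_n-z$ has no zero on $Y'$. This set is open for the uniform norm.

It is also dense. Given $t$, consider $h=\pi(\sum_{n\le N}t_nw_n-z)$ on $Y'$. Since $\dim Y'\le d$, there are arbitrarily small continuous maps $\eta:Y'\to\mathbb R^{d+1}$ such that $h+\eta$ has no zero [14, Theorem VI.1]. Write $\eta=\sum_jc_j\,\pi w_{n_j}$. The functions $c_j$ are continuous on $Y'$ and bounded by a fixed multiple of $\|\eta\|_\infty$. Extend them to $Y$ with the same bound and add $c_j$ to $t_{n_j}$. The result belongs to $\mathcal O(Y')$.

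Finitely many sets $Y'$ cover $Y$, and the corresponding sets $\mathcal O(Y')$ have dense intersection. An element of this intersection close to the constant map $(1/2,\dots,1/2)$ takes values in $[0,1]^N$. Setting $t_n=0$ for $n>N$ gives (2).

*Case* (b). Choose $0=N_0<N_1<\cdots$ such that $w_1(x),\dots,w_{N_k}(x)$ have rank greater than $N_{k-1}$ for all $x\in Y$ and $k\ge1$. Put $w_0=0$ and

$$B_k(x)=\Big\{\sum_{n=1}^{N_k}\tau_nw_n(x):0\le\tau_n\le1\Big\},\qquad B_0(x)=\{0\}.$$

We define positive numbers $\varepsilon_k,\delta_k$ recursively, starting from $\varepsilon_1=1/2$. Given $\varepsilon_k$, consider the continuous functions

$$g_{k,n}(x)=\operatorname{dist}\big(z(x)-\varepsilon_kw_n(x),\,B_{k-1}(x)\big),\qquad 0\le n\le N_k.$$

They have no common zero. Indeed, at a common zero the vector $z(x)$, and then all of $w_1(x),\dots,w_{N_k}(x)$, would lie in the span of $B_{k-1}(x)$, whose dimension is at most $N_{k-1}$. By compactness there is $\delta_k>0$ such that the open sets

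$$U_{k,n}=\{x\in Y:g_{k,n}(x)>\delta_k\},\qquad0\le n\le N_k,$$

cover $Y$. Put $\varepsilon_{k+1}=\frac12\min\{\varepsilon_k,\delta_k\}$. Then $\sum_k\varepsilon_k\le1$ and $\sum_{j>k}\varepsilon_j\le\delta_k$.

Apply property (C) to this sequence of covers, extract a finite subcover and shrink it to a closed cover. After grouping its members, we obtain an integer $m$ and closed, possibly empty, sets $Y_{k,n}\subseteq U_{k,n}$, for $1\le k\le m$ and $0\le n\le N_k$. These sets cover $Y$ and are pairwise disjoint for each fixed $k$. By Urysohn's lemma there are continuous $u_{k,n}:Y\to[0,1]$ with $u_{k,n}=1$ on $Y_{k,n}$ and $\sum_{n=0}^{N_k}u_{k,n}\le1$. Set $u_{k,n}=0$ for $n>N_k$ and define

$$t_n=\sum_{k=1}^m\varepsilon_ku_{k,n}\quad(n\ge1),\qquad v_k=\varepsilon_k\sum_{n=0}^{N_k}u_{k,n}w_n.$$

Then $t:Y\to Q$ is continuous and $\sum_nt_nw_n=\sum_{k\le m}v_k$. For $x\in Y_{k,n}$ we have

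$$\sum_{j<k}v_j(x)\in B_{k-1}(x),\qquad v_k(x)=\varepsilon_kw_n(x),\qquad\Big\|\sum_{k<j\le m}v_j(x)\Big\|\le\delta_k.$$

Hence $\|z(x)-\sum_{j\le m}v_j(x)\|\ge g_{k,n}(x)-\delta_k>0$, which proves (2). □

We can now bound the size of the set of inner points. The idea of estimating the dimension of a fixed point set through avoiding selections goes back to Saint Raymond [20]; see also [11], and [2] for a related use of property (C). Here it is applied to a compact family of selections, all passing through the face relative interior, so no closedness of $\operatorname{inn}K$ or $\operatorname{fix}K$ is needed.

**Theorem 3.1.** *Under (A), the set $\operatorname{inn}K$ is not negligible. In other words, it contains a continuum $Y$ such that, with $d=\min_{x\in Y}\dim K(x)$, either $d<\infty$ and $\dim Y\ge d$, or $d=\infty$ and $Y$ fails property (C).*

**Proof.** Restricting $K$ to $\operatorname{conv}M$ does not change $\operatorname{inn}K$, and all the notions involved are preserved by the embedding of Lemma 3.1. So we may assume that $C=\operatorname{conv}M\subseteq\ell_2$ has diameter at most $1$. With $s_n$ as in that lemma, define the continuous map $\varphi:C\times Q\to\ell_2$ by

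$$\varphi(x,t)=\sum_{n\ge1}2^{-n}\Big(\frac{1+t_n}{2}\,s_n(x)+\frac{1-t_n}{2}\,s_1(x)\Big).$$

Every $s_n(x)$ has a positive coefficient, so Lemma 2.1 gives

$$\varphi(x,t)\in\operatorname{fri}(\operatorname{cl}K(x))\subseteq M.\tag{3}$$

Moreover,

$$\varphi(x,t)=\varphi(x,0)+\sum_{n\ge1}t_nw_n(x),\qquad w_n=2^{-n-1}(s_n-s_1).$$

The points $s_n(x)$ are dense in $\operatorname{cl}K(x)$ and finite-dimensional affine subspaces are closed. Hence the span of the vectors $w_n(x)$ has dimension $\dim K(x)$, where all infinite dimensions are written as $\infty$. Consider

$$Z=\{x\in M:\varphi(x,t)=x\text{ for some }t\in Q\}.$$

This set is compact, being the projection of a closed subset of $M\times Q$. It is nonempty by Schauder's theorem, and $Z\subseteq\operatorname{inn}K$ by (3).

Suppose that every connected component $Y$ of $Z$ is thin. Lemma 3.2, with $z(x)=x-\varphi(x,0)$, gives a continuous $t_Y:Y\to Q$ such that $\varphi(x,t_Y(x))\ne x$ on $Y$. Extend $t_Y$ to $Z$ by Tietze's theorem. The inequality persists on a neighborhood of $Y$ in $Z$. Since $Y$ is a component of a compact metric space, this neighborhood contains a clopen neighborhood of $Y$.

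Finitely many such clopen sets cover $Z$. Making them disjoint and patching the corresponding maps, we obtain a continuous $t:Z\to Q$ with

$$\varphi(x,t(x))\ne x,\qquad\forall x\in Z.\tag{4}$$

Extend $t$ to a continuous map $C\to Q$. Then $x\mapsto\varphi(x,t(x))$ maps $C$ continuously into $M$, so it has a fixed point. This point belongs to $Z$, contrary to (4). □

If $x\in\operatorname{inn}K\setminus\operatorname{fix}K$, then $K(x)\notin\mathcal F(\mathbb X)$, and in particular $\dim K(x)=\infty$. Therefore $\operatorname{inn}K\setminus\operatorname{fix}K$ is negligible under the following condition.

**(B)** *Every continuum contained in $\{x\in C:K(x)\notin\mathcal F(\mathbb X)\}$ has property (C).*

Theorem 3.1 thus gives a fixed point theorem.

**Corollary 3.1.** *A map $K$ satisfying (A) and (B) has a fixed point.*

The next step localizes the fixed points. It uses the gluing device from the proof of [4, Theorem 3.3].

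**Lemma 3.3.** *Assume (A), and let $E\subseteq\operatorname{fix}K$ be closed in $C$ with $\operatorname{inn}K\setminus E$ negligible. Then $E$ is nonempty and compact, and every continuous map $s:E\to C$ with $s(x)\in\operatorname{cl}K(x)$ for all $x\in E$ has a fixed point.*

**Proof.** The set $E$ is nonempty by Theorem 3.1, and compact because it is a closed subset of $M$.

Let $G:E\rightrightarrows C$ be any lower semicontinuous map with $G(x)\subseteq\operatorname{cl}K(x)$. Then

$$H(x)=\begin{cases}G(x)&\text{if }x\in E,\\K(x)&\text{if }x\in C\setminus E\end{cases}\tag{5}$$

is lower semicontinuous. This is clear on the open set $C\setminus E$. If $x\in E$ and an open set $\Omega$ meets $G(x)$, then $\Omega$ also meets $K(x)$. For $x'$ near $x$ it therefore meets $K(x')$, and it meets $G(x')$ when $x'\in E$.

Take $G(x)=\{s(x)\}$. Then $H$ satisfies (A). If $s$ had no fixed point, we would have $\operatorname{inn}H=\operatorname{inn}K\setminus E$. Since $H=K$ on this set, it would be negligible for $H$, contrary to Theorem 3.1. □

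Our main result follows.

**Theorem 3.2.** *Assume (A), and let $E\subseteq\operatorname{fix}K$ be closed in $C$ with $\operatorname{inn}K\setminus E$ negligible. Suppose that, for every $x\in E$, one has $f(x,x)\ge0$ and the set*

$$\{y\in C:f(x,y)<0\}\tag{6}$$

*is convex. Suppose also that the set*

$$\{(x,y)\in E\times C:f(x,y)<0\}\tag{7}$$

*is open in $E\times C$. Then the QEP has a solution in $E$.*

**Proof.** Assume that no point of $E$ is a solution. Since $E\subseteq\operatorname{fix}K$, for every $x\in E$ there is $y\in K(x)$ with $f(x,y)<0$. Let $(s_n)$ be given by Lemma 3.1. The set (7) is open and the points $s_n(x)$ are dense in $\operatorname{cl}K(x)$, so the sets

$$U_n=\{x\in E:f(x,s_n(x))<0\}$$

form an open cover of the nonempty compact set $E$. Take a finite continuous partition of unity $(\lambda_n)$ subordinate to this cover and put $s=\sum_n\lambda_ns_n$. Then $s$ is continuous and $s(x)\in\operatorname{cl}K(x)$. The convexity of (6) gives $f(x,s(x))<0$ for all $x\in E$. By Lemma 3.3, $s$ has a fixed point $x\in E$. Thus $f(x,x)<0$, a contradiction. □

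Taking $E=\operatorname{fix}K$ gives the following statement.

**Corollary 3.2.** *Assume (A) and (B), and let $\operatorname{fix}K$ be closed in $C$. If $f$ satisfies the assumptions of Theorem 3.2 with $E=\operatorname{fix}K$, then the QEP has a solution.*

This contains [4, Theorem 3.3], where the exceptional set in (B) is empty. When $C$ is compact and metrizable, that set may be any countable-dimensional set, or any set containing no continuum with more than one point. It may even be residual: removing from $C$ the boundaries of the members of a countable base leaves a zero-dimensional dense $G_\delta$ set.

**Remark 3.1.** The openness of (7) can be exchanged for a lower semicontinuity condition, as was done in finite dimension in [7]. Assume (A), let $E=\operatorname{fix}K$ be closed, and let $f(x,x)\ge0$ on $E$. Suppose that $G(x)=\{y\in K(x):f(x,y)<0\}$ is convex valued and lower semicontinuous on $E$, and that the map $H$ in (5) satisfies (B). Then the QEP has a solution. Otherwise $H$ would satisfy (A) and have no fixed point, contrary to Corollary 3.1.

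The next two examples show that Theorem 3.2 covers maps whose fixed point set is not closed, and maps with no continuous selection.

**Example 3.1.** Let $C=[0,1]$, $K(x)=[0,\max\{x,1/2\}]$ for $x<1$, and $K(1)=[0,1/2]$. This map satisfies (A), and $\operatorname{fix}K=[0,1)$ is not closed. Since $\operatorname{inn}K=(0,1/2)$, one can take $E=[0,1/2]$ in Theorem 3.2.

**Example 3.2.** Let $W=\prod_{n\ge1}[-1/n,1/n]\subseteq\ell_2$ and

$$D_\pm=\{v\in W:v_n=\pm1/n\text{ for all sufficiently large }n\}.$$

The two sets $D_+$ and $D_-$ are convex, $\sigma$-compact, disjoint and dense in $W$, and neither contains $0$. Put $C=[0,1]\times W$, $S=[1/2,1]\times\{0\}$ and $\delta(x)=\min\{1,\operatorname{dist}(x,S)\}$. For $x=(u,v)\in C$ define

$$K(x)=\{u(1-\delta(x))\}\times\begin{cases}W&\text{if }x\notin S,\\D_+&\text{if }x\in S\text{ and }u\text{ is rational},\\D_-&\text{if }x\in S\text{ and }u\text{ is irrational}.\end{cases}$$

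Since $\operatorname{cl}K(x)=\{u(1-\delta(x))\}\times W$, the map $K$ is lower semicontinuous. Its values are closed outside the segment $S$, and $\operatorname{fix}K=\{0\}\times W$ is closed. So $K$ satisfies the assumptions of Corollary 3.2.

However, $K$ has no continuous selection. The second component of such a selection, restricted to $S$, would give a continuous map $\gamma:[1/2,1]\to W$ for which $\gamma^{-1}(D_-)$ is the set of irrationals in $[1/2,1]$. That set would then be $F_\sigma$, contrary to Baire's theorem.

We now examine how far the assumptions can be relaxed.

**Theorem 3.3.** *Let $\mathbb X$ be a separable Banach space.*

(i) *Let $\mathcal A$ be a translation invariant family of relatively compact convex subsets of $\mathbb X$ which contains the polytopes. Then* [4, Theorem 3.3] *holds with $\mathcal A$ in place of $\mathcal D(\mathbb X)$ if and only if $\mathcal A\subseteq\mathcal F(\mathbb X)$.*

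(ii) *Let $S\subseteq C$ be nonempty compact convex subsets of $\mathbb X$. Then* [4, Theorem 3.3] *holds on $C$, with $K(x)$ allowed to be an arbitrary nonempty convex subset of $C$ for $x\in S$, if and only if $S$ is finite-dimensional.*

**Proof.** Both sufficiency statements follow from Corollary 3.2. For necessity it is enough to find a map $K$ of the allowed type with no fixed point. Then $\operatorname{fix}K$ is closed and the QEP with $f=0$ has no solution.

In (i), apply Theorem 2.2 to a set $A\in\mathcal A\setminus\mathcal F(\mathbb X)$, and restrict the resulting map to the compact convex set given by part (iii) of that theorem.

In (ii), let $S$ be infinite-dimensional. No nonempty relatively open subset of $S$ lies in a finite-dimensional affine subspace. We can therefore choose inductively an affinely independent sequence $(d_n)$ in $S$ such that $(d_{2n})$ and $(d_{2n+1})$ are both dense in $S$. The convex hulls $D_0$ and $D_1$ of these two subsequences are disjoint. Put $K(x)=D_1$ for $x\in D_0$, $K(x)=D_0$ for $x\in S\setminus D_0$, and $K(x)=S$ for $x\in C\setminus S$. Then $\operatorname{cl}K$ is constant, so $K$ is lower semicontinuous, and $K$ has no fixed point. □

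The strict inequality in Definition 3.1(a) is also needed. For $d\ge1$, let $C=[0,1]^d$, $K(x)=C$ for $x\ne0$, $K(0)=\{(1,\dots,1)\}$ and $f(x,y)=\sum_i(y_i-x_i)$. Every continuum $Y\subseteq\operatorname{inn}K=(0,1)^d$ satisfies $\dim Y\le\dim K(x)$ for $x\in Y$, yet the QEP has no solution.

We turn to the *generalized Nash equilibrium problem* (GNEP) with finitely or countably many players. Player $i$ has a strategy set $C_i$ in a Hausdorff locally convex space $\mathbb X_i$. Put $C=\prod_iC_i$ and $C^{-i}=\prod_{j\ne i}C_j$, and write $\mathbf x=(x^i,\mathbf x^{-i})$. Player $i$ also has a loss function $\theta_i:C\to\mathbb R$ and a constraint map $K_i:C^{-i}\rightrightarrows C_i$. Let $K(\mathbf x)=\prod_iK_i(\mathbf x^{-i})$. A point $\bar{\mathbf x}\in\operatorname{fix}K$ solves the GNEP if

$$\theta_i(\bar{\mathbf x})\le\theta_i(y^i,\bar{\mathbf x}^{-i}),\qquad\forall y^i\in K_i(\bar{\mathbf x}^{-i}),\ \forall i.$$

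**Theorem 3.4.** *For every $i$, let $C_i$ be nonempty, compact, convex and metrizable, let $K_i$ be lower semicontinuous with nonempty convex values, and let $\theta_i$ be continuous. Let $E\subseteq\operatorname{fix}K$ be closed with $\operatorname{inn}K\setminus E$ negligible, and suppose that $\theta_i(\cdot,\mathbf x^{-i})$ is quasiconvex for all $i$ and all $\mathbf x\in E$. Then the GNEP has a solution in $E$.*

*The closedness and negligibility conditions hold with $E=\operatorname{fix}K$ if this set is closed and every continuum contained in*

$$B=\{\mathbf x\in C:K_i(\mathbf x^{-i})\notin\mathcal F(\mathbb X_i)\text{ for some }i\}$$

*has property (C).*

**Proof.** The set $C$ is compact, convex and metrizable. A basic open set of the product restricts only finitely many coordinates, so $K$ is lower semicontinuous. Hence (A) holds with $M=C$. Let $s_n=(s_n^i)_i$ be given by Lemma 3.1.

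If $E$ contains no solution, then the relatively open sets

$$U_{i,n}=\{\mathbf x\in E:\theta_i(s_n^i(\mathbf x),\mathbf x^{-i})<\theta_i(\mathbf x)\}$$

cover $E$. Take a finite continuous partition of unity $(\lambda_{i,n})$ subordinate to this cover and define $s:E\to C$ by

$$s^i(\mathbf x)=x^i+\sum_n\lambda_{i,n}(\mathbf x)\big(s_n^i(\mathbf x)-x^i\big).$$

Since $x^i\in K_i(\mathbf x^{-i})$ on $E$, the map $s$ is a continuous selection of $\operatorname{cl}K$ on $E$. By Lemma 3.3 it has a fixed point $\mathbf x$. Choose $i$ with $\sum_n\lambda_{i,n}(\mathbf x)>0$. Then $x^i$ is a convex combination of points $s_n^i(\mathbf x)$ with $\mathbf x\in U_{i,n}$. Quasiconvexity gives $\theta_i(\mathbf x)<\theta_i(\mathbf x)$, a contradiction.

For the last assertion, let $L=\prod_iL_i$ be a product of nonempty closed convex sets. The $i$-th projection maps $\operatorname{face}(\mathbf x,L)$ into $\operatorname{face}(x^i,L_i)$, and hence maps $\operatorname{fri}L$ into $\operatorname{fri}L_i$. It follows that $\operatorname{inn}K\setminus\operatorname{fix}K\subseteq B$. The values of $K$ are infinite-dimensional on $\operatorname{inn}K\setminus\operatorname{fix}K$, so this set is negligible. □

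Theorem 3.4 contains [4, Theorem 3.4]. Countably many players were already considered in [6]; the new features are the conditions on the values and on the fixed point set. Our results do not contain that of Cubiotti and Yao [9], who replace compactness by coercivity under stronger assumptions on the maps $K_i$. Finally, Theorem 3.3(ii) identifies the admissible exceptional sets only among compact convex sets. We do not have a characterization for general sets, and we do not know whether property (C) can be replaced in (B) by weak infinite-dimensionality.

## References

[1] D.F. Addis, J.H. Gresham, A class of infinite-dimensional spaces. Part I: dimension theory and Alexandroff's problem, Fund. Math. 101 (1978) 195–205.

[2] T. Banakh, R. Cauty, A. Karassev, On homotopical and homological $Z_n$-sets, arXiv:1002.2802.

[3] S. Berezin, A. Miftakhov, On barycenters of probability measures, arXiv:1911.07680.

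[4] M. Castellani, M. Giuli, An existence result for quasiequilibrium problems in separable Banach spaces, J. Math. Anal. Appl. 425 (2015) 85–95.

[5] M. Castellani, M. Giuli, Existence of quasiequilibria in metric vector spaces, J. Math. Anal. Appl. 484 (2020) 123751.

[6] M. Castellani, M. Giuli, A modified Michael's selection theorem with application to generalized Nash equilibrium problem, J. Optim. Theory Appl. 196 (2023) 199–211.

[7] M. Castellani, M. Giuli, M. Pappalardo, A Ky Fan minimax inequality for quasiequilibria on finite-dimensional spaces, J. Optim. Theory Appl. 179 (2018) 53–64.

[8] P. Cubiotti, Existence of Nash equilibria for generalized games without upper semicontinuity, Internat. J. Game Theory 26 (1997) 267–273.

[9] P. Cubiotti, J.C. Yao, Nash equilibria of generalized games in normed spaces without upper semicontinuity, J. Global Optim. 46 (2010) 509–519.

[10] R. Díaz Millán, V. Roshchina, Face relative interior of convex sets in topological vector spaces, arXiv:2309.06699.

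[11] Z. Dzedzej, B.D. Gelman, Dimension of the solution set for differential inclusions, Demonstratio Math. 26 (1993) 149–158.

[12] A. Granas, J. Dugundji, Fixed Point Theory, Springer, New York, 2003.

[13] V. Gutev, V. Valov, Continuous selections and $C$-spaces, Proc. Amer. Math. Soc. 130 (2002) 233–242.

[14] W. Hurewicz, H. Wallman, Dimension Theory, Princeton University Press, Princeton, 1941.

[15] E. Michael, Continuous selections. I, Ann. of Math. 63 (1956) 361–382.

[16] E. Michael, Continuous selections avoiding a set, Topology Appl. 28 (1988) 195–213.

[17] U. Mosco, Implicit variational problems and quasi variational inequalities, in: Lecture Notes in Math., vol. 543, Springer, Berlin, 1976, pp. 83–156.

[18] R.R. Phelps, Lectures on Choquet's Theorem, second ed., Lecture Notes in Math., vol. 1757, Springer, Berlin, 2001.

[19] D. Repovš, P.V. Semenov, Continuous selections of multivalued mappings, arXiv:1401.2257.

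[20] J. Saint Raymond, Points fixes des multiapplications à valeurs convexes, C. R. Acad. Sci. Paris Sér. I Math. 298 (1984) 71–74.

[21] V.V. Uspenskij, A selection theorem for $C$-spaces, Topology Appl. 85 (1998) 351–374.

[22] X. Wu, A new fixed point theorem and its applications, Proc. Amer. Math. Soc. 125 (1997) 1779–1783.
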